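# The Exact Sample Complexity of the Robust LQG Regulator with Coprime Factors Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact leading constant, how much closed-loop data is needed to learn the Linear Quadratic Gaussian (**LQG**) controller of an unknown, possibly unstable plant of unrestricted order. For this problem Zhang et al. (2021) state a sub-optimality gap of $\mathcal O(\sqrt{\log T/T})$ after $T$ samples. Suppose that the impulse response of the dual Youla parameter decays like $\rho^k$, and that the average cost of the experiment may not exceed $\bar J$. We prove that the best achievable gap is $(\mathfrak c+o(1))\log T/(2T\log(1/\rho))$, where $\mathfrak c$ is the value of an explicit convex program. For a plant with $m$ inputs, $p$ outputs and optimal cost $J^\star$, the constant lies between $(J^\star-p)^2/(\bar J-p)$ and $\min(m,p)$ times that number. A robustly stabilizing design attains it without knowing $\rho$. Below this constant, every method fails on some plant with probability tending to one, even if its experiment is adaptive and nonlinear.

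## 1. Introduction

End-to-end guarantees for learning a controller combine a bound on the identification error with a bound on the resulting loss of performance. Such guarantees were obtained for state feedback by Dean et al. (2020), and for output feedback by Boczar et al. (2018), Mania et al. (2019) and Zheng et al. (2021). Zhang et al. (2021) treat unstable plants with no bound on the McMillan degree. They identify the dual Youla parameter in closed loop and design against uncertainty on the coprime factors.

This paper replaces their $\mathcal O(\sqrt{\log T/T})$ bound by an asymptotic equality, optimized over the experiment, the estimator and the controller.

### 1.1 The Linear Quadratic Gaussian Problem

Let $G$ be a strictly proper, discrete-time, linear time invariant (**LTI**) plant with $m$ inputs and $p$ outputs:
$$y=G(u+w)+\nu. \tag{1}$$
The unmeasured noises $w,\nu$ are independent, white and standard Gaussian. The cost of a stabilizing LTI controller $u=-Ky$ is
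$$J(G,K)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big(|y_t|^2+|u_t|^2\big), \tag{2}$$
and $J=\infty$ if $K$ is not stabilizing. This is the cost $\mathcal H(G,K)^2$ of Zhang et al. (2021). Its minimum over $K$ is $J^\star$, and the *gap* of $K$ is $J(G,K)-J^\star$.

The learner knows one stabilizing controller, runs a single experiment of length $T$, and returns an LTI controller. Large inputs make identification easier, so an exact answer requires a budget. We require the average of $|y_t|^2+|u_t|^2$ during the experiment to be at most a given $\bar J>J^\star$.

### 1.2 The Main Technical Ingredient

In normalized coprime coordinates, the optimal cost is $p+\|S\|_2^2$ for a certain anticausal function $S$. We show that the same function governs learning, in two ways.

- A normalized model error $\bar\Delta$ located at long delays produces, to leading order, the gap $\|S\bar\Delta S\|_2^2$.
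- The information that an experiment gives about such errors is described by a spectral density $\Psi$. Asymptotically, every causal experiment within the budget satisfies $\int\operatorname{tr}\Psi\le\bar J-p$ and $\Psi\succeq(S+Q)(S+Q)^*$ for some stable $Q$.

When the order is unrestricted, long delays dominate the error. These two facts then determine the sample complexity.

### 1.3 Contributions

The main result, Theorem 5.1, shows that the optimal gap is
$$(\mathfrak c+o(1))\,\frac{d_T}{T},\qquad d_T\overset{def}{=}\frac{\log T}{2\log(1/\rho)}. \tag{3}$$
One scheme attains (3) for all decay rates at once, and the converse covers all causal experiments and all LTI controllers. For plants with one input or one output,
$$\mathfrak c=\frac{(J^\star-p)^2}{\bar J-p}.$$
In general, the relative gap is eventually at most $\min(m,p)\,d_T/T$. This bound contains no stability margin and no norm of a coprime factor.

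The closest results concern finite-dimensional models. Mania et al. (2019) show that the gap of certainty equivalence is quadratic in the parameter error. Wagenmaker et al. (2021) optimize the experiment, up to constant factors, for fully observed systems. Lee et al. (2026) give a Hessian–Fisher lower bound for LQG under a given exploration policy, for controllers with uniformly bounded closed-loop gains. Their bound is half the asymptotic risk of certainty equivalence.

The rate in those settings is $1/T$. Theorem 5.1 shows that unrestricted order costs exactly a logarithm, and it solves the accompanying experiment design problem. It is an asymptotic result: it is uniform over each class of plants, but it gives no explicit value for the horizon at which it takes effect.

Section 2 fixes the setup and Section 3 the synthesis. Section 4 analyzes the gap and defines $\mathfrak c$. Section 5 gives the identification scheme and the main theorem, and Section 6 concludes. Related work and all proofs are in the appendices.

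## 2. General Setup and Technical Preliminaries

Transfer matrices have real coefficients. Products and matrix inequalities are understood pointwise on the unit circle.

| Notation | Meaning |
|---|---|
| $[X]_k$, $X^*$ | Coefficient of $z^{-k}$; pointwise conjugate transpose |
| $\lvert\cdot\rvert$, $\Vert\cdot\Vert$, $\Vert\cdot\Vert_*$ | Euclidean or Frobenius norm; operator norm; trace norm |
| $\int$ | Average over the unit circle |
| $\Vert X\Vert_2$, $\Vert X\Vert_\infty$ | $(\int\lvert X\rvert^2)^{1/2}$; supremum of $\Vert X\Vert$ on the circle |
| $\Vert X\Vert_1$, $\Vert X\Vert_{\mathcal W}$ | $\sum_k\lvert[X]_k\rvert$; $\sum_k(1+\lvert k\rvert)^2\lvert[X]_k\rvert$ |
| $\mathcal W$ | Banach algebra defined by $\Vert\cdot\Vert_{\mathcal W}$ |
| $\mathcal W_{\ge0}$, $\mathcal W_{>0}$ | Its causal and strictly causal elements |
| $P_{<0},P_{\ge0},P_{>0}$ | Projections onto the indicated lags $k$ |
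| FIR | Polynomial in $z^{-1}$ |

### 2.1 Standard Unity Feedback

Stack the signals as $\zeta=(y,-u)$ and $n=(\nu,w)$. If $G=\tilde M^{-1}\tilde N$ is a left coprime factorization and $A=[\tilde M\ \ \tilde N]$, then (1) reads $A\zeta=An$.

Let $K=\tilde X\tilde Y^{-1}$ have the stable right coprime factors $V_K=\begin{bmatrix}\tilde Y\\ \tilde X\end{bmatrix}$. Then $K$ stabilizes $G$ if and only if $AV_K$ has a stable inverse (Vidyasagar, 1985). In that case
$$J(G,K)=\|V_K(AV_K)^{-1}A\|_2^2. \tag{4}$$

### 2.2 Dual Youla-Kučera Parameterization

Fix a rational doubly coprime factorization of a strictly proper initial model and of the known controller $K^0$:
$$\begin{bmatrix}A^0\\W^0\end{bmatrix}\begin{bmatrix}V^0&B^0\end{bmatrix}
=\begin{bmatrix}\tilde M&\tilde N\\-X&Y\end{bmatrix}\begin{bmatrix}\tilde Y&-N\\ \tilde X&M\end{bmatrix}=I.$$
The strictly proper plants stabilized by $K^0$ are the plants $G_R$ with left and right factors
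$$A_R=A^0+RW^0,\qquad B_R=B^0-V^0R,$$
where $R$ is stable and strictly proper (Anderson, 1998). The Bézout identity remains true with $A_R,B_R$ in place of $A^0,B^0$.

**Definition 2.1.** For $\beta>0$ and $0<\rho<1$, let
$$\mathcal R(\beta,\rho)=\{R\in\mathcal W_{>0}:\ |[R]_k|\le\beta\rho^k\text{ for all }k\}.$$

Every strictly proper rational plant stabilized by $K^0$ belongs to such a class. No bound is placed on the degree or on the number of unstable poles.

The letter $C$ denotes constants that may depend on the initial factorization and on $\beta,\rho$. In the proofs they may also depend on fixed tuning parameters, but never on $T$.

### 2.3 The Youla-Kučera Parameterization

Define spectral factors by $\Gamma\Gamma^*=A_RA_R^*$ and $\Lambda^*\Lambda=B_R^*B_R$, where $\Gamma^{\pm1},\Lambda^{\pm1}\in\mathcal W_{\ge0}$ and $[\Gamma]_0,[\Lambda]_0\succ0$. Put
$$E=\Gamma^{-1}A_R,\qquad F=B_R\Lambda^{-1},\qquad S=P_{<0}(F^*V^0\Gamma),$$
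$$V=E^*+FS,\qquad W=F^*-SE. \tag{5}$$
Thus $E$ and $F$ are normalized coprime factors of $G_R$. All these objects depend on $R$, which is shown as a subscript when needed. For a controller $K$, define
$$\sigma_R(K)=F^*V_K(EV_K)^{-1}$$
at the frequencies where the inverse exists.

**Proposition 2.2.** *Let $R\in\mathcal W_{>0}$. The matrix $[E^*\ \ F]$ is unitary, $V,W\in\mathcal W_{\ge0}$, and $\begin{bmatrix}E\\W\end{bmatrix}[V\ \ F]=I$. The controllers stabilizing $G_R$ are those with right factors $V+FQ$ for a stable $Q$. For these controllers,*
$$J^\star(R)=p+\|S\|_2^2,\qquad J(G_R,K)-J^\star(R)=\|Q\|_2^2=\|\sigma_R(K)-S\|_2^2. \tag{6}$$
*In particular, the optimal controller $K_R$ has right factors $V$. Moreover, $S=0$ only if $G_R=0$.*

## 3. Robust Controller Synthesis

Given a model $R^{\mathtt{md}}$, let $\mathcal G_\gamma$ be the set of plants having stable left factors at $\mathcal H_\infty$ distance less than $\gamma$ from $E^{\mathtt{md}}$. Consider the convex program
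$$\min_{Q\text{ stable}}\ \|V^{\mathtt{md}}+F^{\mathtt{md}}Q\|_2
\quad\text{s.t.}\quad\|V^{\mathtt{md}}+F^{\mathtt{md}}Q\|_\infty\le1/\gamma. \tag{7}$$
By the small gain theorem, each feasible point stabilizes all of $\mathcal G_\gamma$. Program (7) has the form of the inner problem of Zhang et al. (2021). With normalized factors, its squared objective is exactly the nominal cost.

**Proposition 3.1.** *There is a constant $C$ with the following property. If $R\in\mathcal R(\beta,\rho)$, $R^{\mathtt{md}}\in\mathcal W_{>0}$ and*
$$C\|R^{\mathtt{md}}-R\|_{\mathcal W}<\gamma\le1/C, \tag{8}$$
*then $G_R\in\mathcal G_\gamma$ and the solution of (7) is $Q=0$.*

In this regime the robust design coincides with certainty equivalence, so the stability certificate causes no loss of performance.

## 4. Analysis of End-to-End Performance

### 4.1 Sub-optimality guarantee

For $\Delta\in\mathcal W_{>0}$, a dot denotes the derivative with respect to $R$ in the direction $\Delta$. Set
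$$\mathcal L_R\Delta=W\dot V,\qquad\bar\Delta=\Gamma^{-1}\Delta\Lambda^{-1},\qquad\langle\Delta\rangle=\sum_{k\ge1}k^{-2}|[\Delta]_k|.$$

**Theorem 4.1.** *Let $R\in\mathcal R(\beta,\rho)$, and let $R^{\mathtt{md}}=R+\Delta$ satisfy (8) with $C$ large enough. The controller $K$ given by (7) satisfies*
$$\Big|\sqrt{J(G_R,K)-J^\star(R)}-\|\mathcal L_R\Delta\|_2\Big|\le C\|\Delta\|_{\mathcal W}^2,
\qquad\|\mathcal L_R\Delta-S\bar\Delta S\|_2\le C\langle\Delta\rangle.$$

If $\Delta$ has $d$ coefficients of size $T^{-1/2}$, then $\|\Delta\|_2$ is of order $\sqrt{d/T}$, whereas $\langle\Delta\rangle=\mathcal O(T^{-1/2})$. So only $S\bar\Delta S$ matters at the order $d/T$.

### 4.2 The optimal constant

**Definition 4.2.** For $\alpha>\|S\|_2^2$, let
$$f_S(\Psi)=\int|S|^2\operatorname{tr}(S^*\Psi^{-1}S),$$
$$\mathfrak c(S,\alpha)=\inf\Big\{f_S(\Psi):\ \Psi\succ(S+Q)(S+Q)^*,\ \int\operatorname{tr}\Psi<\alpha\Big\}. \tag{9}$$
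The infimum is over FIR matrices $Q$ and continuous Hermitian $m\times m$ functions $\Psi$ with real Fourier coefficients. We write $\mathfrak c(R)=\mathfrak c(S_R,\bar J-p)$.

**Proposition 4.3.** *Program (9) is convex. Its value is jointly continuous in $(S,\alpha)$, with the norm $\|\cdot\|_\infty$ on $S$. Furthermore,*
$$\frac{(J^\star-p)^2}{\bar J-p}\le\mathfrak c(R)\le\min(m,p)\,\frac{(J^\star-p)^2}{\bar J-p}. \tag{10}$$
*If $\bar J-p>\alpha_0\overset{def}{=}\int|S|\,\|S\|_*$, then $\mathfrak c(R)=\alpha_0^2/(\bar J-p)$.*

**Remark 1 (Optimal experiment).** When $\min(m,p)=1$, the infimum is approached by running the LQG controller itself, with a probing signal whose spectrum is proportional to $SS^*$. For example, the integrator $G=1/(z-1)$ has $J^\star=1+\sqrt5$, and hence $\mathfrak c=5/(\bar J-1)$. In all dimensions, (10) stays bounded as $\bar J\downarrow J^\star$. An arbitrarily small overhead on the optimal cost therefore suffices.

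## 5. Closed Loop Identification Scheme

All signals in the loop vanish for $t\le0$. A *learning scheme* chooses $u_t$ as a measurable function of $y_1,\dots,y_t$ and of private randomness. At time $T$ it returns an LTI controller $K$.

The sequence $\varepsilon=E_R\zeta=E_Rn$ is white apart from a transient. We estimate $R$ by linearizing this relation, using the strictly causal filter
$$\mathcal D_R\Delta=\Gamma^{-1}\Delta W^0-P_{>0}(Z+Z^*)\,E,\qquad Z=\Gamma^{-1}\Delta W^0E^*. \tag{11}$$
The second term accounts for the information about the plant that is carried by the noise spectrum.

### 5.1 Identification Algorithm

Let $N$ be a tuning integer, and put $T_1=\lceil T^{2/3}\rceil$ and $\ell=\lceil\log^2T\rceil$. Identify the $p\times m$ filters with lags $1,\dots,\ell$ with $\mathbb R^{mp\ell}$. Let $\Pi_j$ denote truncation after lag $j$, and let $e,e'$ be independent standard white Gaussian sequences.

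1. **Pilot estimate.** For $t\le T_1$, choose $u_t$ so that $(W^0\zeta)_t=e_t$. Define $R^1\in\mathbb R^{mp\ell}$ by
$$[R^1]_k=-\frac1{T_1-k}\sum_{t=k+1}^{T_1}(A^0\zeta)_t\,e_{t-k}^\top.$$
In Steps 2–5, evaluate $E,S,W,\mathcal D,\mathcal L$ at $R^1$.

2. **Design.** Minimize $f_S(\Psi)$, where $\Psi=(S+Q)(S+Q)^*+HH^*$, over FIR matrices $Q,H$ of degree at most $N$, subject to
$$\|Q\|_1,\|H\|_1\le N,\qquad HH^*\succeq I/N,\qquad p+\int\operatorname{tr}\Psi\le\bar J-1/N.$$

3. **Experiment.** For $T_1<t\le T$, choose $u_t$ so that $((W-QE)\zeta)_t=(He')_t$.

4. **Least squares.** Define the matrices $\mathsf X_t$ by $\mathsf X_t\Delta=((\mathcal D\Delta)\zeta)_t$. With sums over $T_1<t\le T$, set
$$\mathsf G=\sum\mathsf X_t^\top\mathsf X_t,\qquad R^2=R^1-\mathsf G^{-1}\sum\mathsf X_t^\top(E\zeta)_t.$$

5. **Choice of length.** Let $\mathsf M$ be the matrix of the form $\|\Delta\|_{\mathsf M}^2=\|\mathcal L\Delta\|_2^2+N^{-2}\|\Delta\|_2^2$. Among the integers $j=\lceil(1+1/N)^i\rceil$, $i\in\mathbb N$, in $[\sqrt{\log T},\ell]$, let $\hat\jmath$ minimize
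$$\operatorname{crit}(j)=\|(I-\Pi_j)R^2\|_{\mathsf M}^2+2\operatorname{tr}(\mathsf M\Pi_j\mathsf G^{-1}).$$

6. **Synthesis.** Solve (7) with $R^{\mathtt{md}}=\Pi_{\hat\jmath}R^2$ and $\gamma=T^{-1/4}$.

If a step is infeasible or $\mathsf G$ is singular, the scheme keeps $K^0$. Steps 1 and 3 do determine $u_t$, because the corresponding Bézout matrices are invertible and block triangular at $z=\infty$.

### 5.2 Sample Complexity

With $d_T$ as in (3), define the success event
$$\mathcal E_T(a)=\Big\{\sum_{t=1}^T|\zeta_t|^2\le\bar JT\quad\text{and}\quad J(G_R,K)-J^\star(R)\le a\,\frac{d_T}T\Big\}.$$

**Theorem 5.1.** *Fix the initial factorization and $\bar J>p$.*

*(a) There is a sequence $N_T\to\infty$ such that the scheme of Section 5.1, with $N=N_T$, satisfies*
$$\inf_{R\in\mathcal R(\beta,\rho),\ J^\star(R)\le\bar J-\mu}\ \mathbb P_R\big(\mathcal E_T(\mathfrak c(R)+\eta)\big)\longrightarrow1$$
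*for all $\beta,\mu,\eta>0$ and $\rho\in(0,1)$. With probability tending to one uniformly on the same set, $G_R\in\mathcal G_\gamma$ and $K$ stabilizes all of $\mathcal G_\gamma$.*

*(b) Let $R^\circ\in\mathcal R(\beta,\rho)$ satisfy $J^\star(R^\circ)<\bar J$, and let $\mathcal U$ be any neighborhood of $R^\circ$ in $\mathcal R(\beta,\rho)$. For every $\eta>0$,*
$$\sup_{\text{schemes}}\ \inf_{R\in\mathcal U}\ \mathbb P_R\big(\mathcal E_T(\mathfrak c(R^\circ)-\eta)\big)\longrightarrow0.$$
*This remains true when the infimum is restricted to rational plants.*

**Corollary 5.2.** *Suppose that $\bar J>J^\star(R)$ on all of $\mathcal R(\beta,\rho)$, and let $\mathfrak c_{\max}$ be the maximum of $\mathfrak c$ on this class. Fix $\delta\in(0,1)$.*

*(i) For all large $T$ and every plant in the class, the scheme of Theorem 5.1(a) achieves, with probability at least $1-\delta$,*
$$\frac{J(G_R,K)-J^\star(R)}{J^\star(R)}\le\frac{\min(m,p)\log T}{2T\log(1/\rho)}.$$

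*(ii) Let $T(\epsilon,\delta)$ be the least horizon from which on some scheme meets the budget and has gap at most $\epsilon$, with probability at least $1-\delta$, for every plant in the class. As $\epsilon\to0$,*
$$T(\epsilon,\delta)=(1+o(1))\,\frac{\mathfrak c_{\max}}{2\log(1/\rho)}\,\frac{\log(1/\epsilon)}{\epsilon}.$$

## 6. Conclusion and Future Work

Learning the LQG regulator of a plant of unrestricted order has a sharp threshold at $\mathfrak c\,d_T/T$. Up to the factor $\min(m,p)$, the constant depends on the plant only through its optimal cost. Poor conditioning can still delay the onset of this regime, and an explicit bound on that delay remains to be found. Polynomially decaying impulse responses are another open case. There the bias is no longer negligible, and a different constant is to be expected.

## References

- B. D. O. Anderson. From Youla–Kucera to identification, adaptive and nonlinear control. *Automatica* 34, 1998.
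- R. Boczar, N. Matni, B. Recht. Finite-data performance guarantees for the output-feedback control of an unknown system. *IEEE CDC*, 2018.
- J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1969.
- K. Clancey, I. Gohberg. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.
- S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. On the sample complexity of the linear quadratic regulator. *Found. Comput. Math.* 20, 2020.
- M. Gevers, L. Ljung. Optimal experiment designs with respect to the intended model application. *Automatica* 22, 1986.
- K. Glover, D. McFarlane. Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control* 34, 1989.
- Y. Golubev, B. Levit, A. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2, 1996.
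- F. Hansen, G. Franklin, R. Kosut. Closed-loop identification via the fractional representation: experiment design. *ACC*, 1989.
- H. Hjalmarsson, M. Gevers, F. De Bruyne. For model-based control design, closed-loop identification gives better performance. *Automatica* 32, 1996.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
- L. Ljung. Asymptotic variance expressions for identified black-box transfer function models. *IEEE Trans. Automat. Control* 30, 1985.
- C. Mallows. Some comments on $C_p$. *Technometrics* 15, 1973.
- H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826, 2019.
- C. Rojas, H. Hjalmarsson, R. Hildebrand. MIMO experiment design based on asymptotic model order theory. *IEEE CDC*, 2009.
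- R. Shibata. Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8, 1980.
- M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
- A. Wagenmaker, M. Simchowitz, K. Jamieson. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214, 2021.
- Y. Zhang, S. K. Ukil, E. Neimand, Ş. Sabău, M. E. Hohil. Sample complexity of the robust LQG regulator with coprime factors uncertainty. arXiv:2109.14164, 2021.
- Y. Zheng, L. Furieri, M. Kamgarpour, N. Li. Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems. *L4DC*, 2021.

# Appendix

Appendix A reviews related work and Appendix B collects preliminary lemmas. Appendix C proves Propositions 2.2 and 3.1, Appendix D proves Theorem 4.1, and Appendix E proves Proposition 4.3. The two parts of Theorem 5.1 are proved in Appendices F and G.

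## A. Related Works

*Identification of Unknown Dynamical Systems.* Identification through the dual Youla parameter goes back to Hansen et al. (1989). Step 4 of the algorithm is a one-step estimator in the sense of Le Cam. Step 5 is a weighted form of the criterion of Mallows (1973), and its analysis follows the pattern of Shibata (1980). Exact constants at the rate $\log T/T$ are classical for estimating analytic functions in white noise (Golubev et al., 1996). The use of a Gaussian prior for the converse also comes from nonparametric statistics.

*Experiment Design.* The high-order variance formulas of Ljung (1985) lead to frequency-domain criteria of the same general type as (9); see Gevers and Ljung (1986) and Rojas et al. (2009). Gevers and Ljung (1986) and Hjalmarsson et al. (1996) showed the value of experimenting under the controller that one wishes to learn. These works optimize the asymptotic variance of prediction error estimates. The additions here are the explicit LQG weight $S\bar\Delta S$, the closed forms of Proposition 4.3, and a minimax theorem that includes the bias and covers all estimators and adaptive experiments.

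*Robust Control.* Normalized coprime factors are a standard tool (Glover and McFarlane, 1989), and Proposition 2.2 is the classical $\mathcal H_2$ projection argument in these coordinates. The problem and the uncertainty model are those of Zhang et al. (2021). None of their estimates is used below.

*Online Control.* Liu (2026) characterizes minimax regret rates for adaptive LQG control on compact, affinely parameterized families. That criterion measures the cost accumulated while learning, whereas ours measures the final controller under a budget.

## B. Norm and Probability Preliminaries

We use the spectral factorization theorem for decomposing algebras in which the rational functions are dense (Clancey and Gohberg, 1981). For $\mathcal W$ it states that every $\Phi\in\mathcal W$ that is positive definite on the circle equals $\Gamma\Gamma^*$ with $\Gamma^{\pm1}\in\mathcal W_{\ge0}$. The factor is unique once $[\Gamma]_0\succ0$. The same holds for $\Phi=\Lambda^*\Lambda$.

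**Lemma B.1.** *The maps $R\mapsto\Gamma^{\pm1},\Lambda^{\pm1},E,F,S,V,W$ are smooth from $\mathcal W_{>0}$ to $\mathcal W$. They and their first two derivatives are bounded within some fixed distance of $\mathcal R(\beta,\rho)$.*

*Proof.* The factorization theorem applies because $A_RV^0=I$ and $W^0B_R=I$. Consider the map $\Gamma\mapsto\Gamma\Gamma^*$ on causal functions with symmetric constant term. Its derivative sends $X=\Gamma g$ to $\Gamma(g+g^*)\Gamma^*$.

The function $g+g^*$ determines $[g]_k$ for $k>0$. It determines the symmetric matrix $[X]_0$ through the uniquely solvable Lyapunov equation
$$[\Gamma]_0^{-1}[X]_0+[X]_0[\Gamma]_0^{-1}=[g+g^*]_0. \tag{12}$$
So the derivative is an isomorphism onto the Hermitian elements of $\mathcal W$, and the inverse function theorem shows that $\Gamma$ is smooth. The same argument applies to $\Lambda$. The other maps are formed by products, inverses, adjoints and bounded projections. Boundedness follows because $\mathcal R(\beta,\rho)$ is compact in $\mathcal W$. ∎

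All estimates below are uniform on this neighborhood. Let $\mathsf T_j(X)$ be the block Toeplitz matrix $([X]_{i-i'})_{1\le i,i'\le j}$.

Since $[E_R]_0$ consists of an invertible block followed by a zero block, the data are a function of $\varepsilon=E_R\zeta$ and of the private randomness. Let $\mathsf C_R$ be the covariance of $(\varepsilon_1,\dots,\varepsilon_T)$. Let $\mathsf C_{R,k}$ be the block diagonal matrix formed by the covariance of $(\varepsilon_1,\dots,\varepsilon_k)$ and an identity.

**Lemma B.2.** *Both matrices lie between $I/C$ and $I$. The total variation distance between $\mathcal N(0,\mathsf C_R)$ and $\mathcal N(0,\mathsf C_{R',k})$ is at most $C(\|R-R'\|_{\mathcal W}+1/k)$.*

*Proof.* We have $\mathsf C_R=\mathsf T_T(E)\mathsf T_T(E)^\top$ and $\mathsf T_T(E)\mathsf T_T(V)=I$, which gives the lower bound. Since $EE^*=I$, we also have $\mathsf C_R=I-\mathsf H_R\mathsf H_R^\top$, where $\mathsf H_R=([E]_{t+i})_{1\le t\le T,\,i\ge0}$.

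Setting the rows $t>k$ of $\mathsf H_R$ to zero produces $\mathsf C_{R,k}$. These rows have Frobenius norm at most $C/k$, and $|\mathsf H_R-\mathsf H_{R'}|\le\|E_R-E_{R'}\|_{\mathcal W}$. For covariances between $I/C$ and $I$, the Gaussian Kullback–Leibler divergence is at most a constant times their squared Frobenius distance. Pinsker's inequality finishes the proof. ∎

**Lemma B.3.** *Let $s_1,\dots,s_r$ be quadratic forms in a standard Gaussian sequence, with matrices of norm at most $C/\sqrt T$ and rank at most $CT$. Then $\operatorname{Var}s_i\le C$. If $s$ is centered and its covariance has norm at most $C$, then for every matrix $\mathsf B$,*
$$\operatorname{Var}(s^\top\mathsf Bs)\le C|\mathsf B|^2+Cr^4\|\mathsf B\|^2/T.$$

*Proof.* A joint cumulant of order $h$ is a fixed linear combination of traces of products of $h$ of the symmetrized matrices. It is therefore $\mathcal O(T^{1-h/2})$. For centered variables, $\operatorname{Cov}(s_is_j,s_ks_l)$ is the sum of two products of covariances and one fourth cumulant. Summing against $\mathsf B_{ij}\mathsf B_{kl}$ gives the bound. ∎

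## C. Closed Loop Maps

**Proof of Proposition 2.2.** The identities $EE^*=I$, $F^*F=I$ and $EF=0$ give unitarity. Together with (5), they also give the Bézout identity.

Let $Q_0=P_{\ge0}(F^*V^0\Gamma)$. Since $EV^0\Gamma=I$, we have $V=V^0\Gamma-FQ_0$, which is causal. The causal function $\Lambda W^0+Q_0E$ maps $[V\ \ F]$ to $[0\ \ I]$, so it equals $W$.

The factors of a stabilizing controller can be scaled so that $EV_K=I$. Then $V_K=V+FQ$ with $Q=WV_K$ stable. Conversely, each such $V_K$ satisfies $EV_K=I$. Its upper block is invertible at infinity by strict properness of the plant, so it defines a stabilizing controller.

By (4) and unitarity, $J=\|V_K\|_2^2=p+\|S+Q\|_2^2$. Now (6) follows, because $S$ is orthogonal to $Q$ and $\sigma_R(K)=S+Q$.

Finally, if $S=0$, then $E^*=V$ is causal. Hence $E$ is constant, and the strictly proper plant is zero. ∎

**Proof of Proposition 3.1.** By Lemma B.1, $\|E_R-E^{\mathtt{md}}\|_\infty\le C\|R^{\mathtt{md}}-R\|_{\mathcal W}<\gamma$ and $\|V^{\mathtt{md}}\|_\infty\le C\le1/\gamma$. Thus the unconstrained minimizer $Q=0$ is feasible. ∎

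## D. Suboptimality Guarantee Proof

**Lemma D.1.** *With $g=\Gamma^{-1}\dot\Gamma$, we have $\mathcal D\Delta=\dot E+[g]_0E$ and $(\mathcal D\Delta)F=\bar\Delta$. Moreover,*
$$\|\dot E-\bar\Delta F^*\|_1+\|\mathcal D\Delta-\bar\Delta F^*\|_1+\|\mathcal L\Delta-S\bar\Delta S\|_1\le C\langle\Delta\rangle.$$

*Proof.* If $i+k+j\le0$ and $k\ge1$, then $(1+|i|)(1+|j|)\ge k$. Hence, for all $X,Y\in\mathcal W$,
$$\sum_{h\le0}|[X\Delta Y]_h|\le\|X\|_{\mathcal W}\|Y\|_{\mathcal W}\langle\Delta\rangle. \tag{13}$$

Differentiating the definitions of $\Gamma$ and $E$ gives
$$g+g^*=Z+Z^*,\qquad\dot E=\Gamma^{-1}\Delta W^0-gE.$$
This proves the formula for $\mathcal D\Delta$. It also gives $\dot EF=\bar\Delta$ and $\dot EE^*=\Omega$, where $\Omega=Z-g$.

We have $\Omega^*=-\Omega$, the negative coefficients of $\Omega$ are those of $Z$, and $|[g]_0|\le C|[Z]_0|$ by (12). Therefore (13) yields
$$\dot E=\bar\Delta F^*+\Omega E,\qquad\|\Omega\|_1+|[g]_0|\le C\langle\Delta\rangle.$$
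This proves the claims about $\dot E$ and $\mathcal D$. The same argument, applied to $\dot F=-V^0\Delta\Lambda^{-1}-F\dot\Lambda\Lambda^{-1}$, gives
$$\dot F=-E^*\bar\Delta+F\Omega',\qquad\|\Omega'\|_1\le C\langle\Delta\rangle.$$

Now differentiate $V=E^*+FS$, and use $WF=I$ and $WE^*=-S$:
$$W\dot V=\bar\Delta^*+\dot S+S\bar\Delta S+S\Omega+\Omega'S.$$
The left side is causal, while $\bar\Delta^*$ and $\dot S$ are strictly anticausal. Hence
$$\mathcal L\Delta=P_{\ge0}(S\bar\Delta S+S\Omega+\Omega'S).$$
It remains to bound $P_{<0}(S\bar\Delta S)$, which is done by (13). ∎

**Proof of Theorem 4.1.** By Proposition 3.1, $K=K_{R+\Delta}$. The derivative of $R'\mapsto F^*V_{R'}(EV_{R'})^{-1}$ at $R'=R$ is $F^*\dot V-SE\dot V=\mathcal L_R\Delta$. Lemma B.1 and Taylor's formula give
$$\|\sigma_R(K_{R+\Delta})-S-\mathcal L_R\Delta\|_{\mathcal W}\le C\|\Delta\|_{\mathcal W}^2. \tag{14}$$
Combine (14) with (6) and Lemma D.1. ∎

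## E. The Convex Design Problem

**Proof of Proposition 4.3.**

*Convexity.* The constraint is convex in $(Q,\Psi)$ by a Schur complement. The objective is convex because matrix inversion is convex.

*Bounds.* We may assume that $S\ne0$, since otherwise the value is zero. Pointwise, $\|S\|_*^2\le\operatorname{tr}\Psi\cdot\operatorname{tr}(S^*\Psi^{-1}S)$. By Cauchy–Schwarz, every feasible $\Psi$ therefore satisfies
$$f_S(\Psi)\ge\int\frac{|S|^2\|S\|_*^2}{\operatorname{tr}\Psi}\ge\frac{\alpha_0^2}\alpha\ge\frac{\|S\|_2^4}\alpha.$$

For the upper bound, take $Q=0$ and $\Psi=\lambda SS^*+\epsilon I$, with $1\le\lambda<\alpha/\|S\|_2^2$ and $\epsilon$ small. This is feasible, and $f_S(\Psi)\le\min(m,p)\|S\|_2^2/\lambda$. Letting $\lambda$ increase proves (10).

If $\alpha>\alpha_0$, take instead $\Psi=\lambda|S|(SS^*)^{1/2}+\epsilon I$ with $1\le\lambda<\alpha/\alpha_0$. This is feasible because $|S|(SS^*)^{1/2}\succeq SS^*$, and it gives $f_S(\Psi)\le\alpha_0/\lambda$.

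*Continuity.* For matrices with $\|X'-X\|\le\epsilon\le1$,
$$X'X'^*\preceq(1+\epsilon)(XX^*+\epsilon I). \tag{15}$$
Let $\|S'-S\|_\infty\le\epsilon$, and let $(Q,\Psi)$ be feasible for $(S,\alpha)$. By (15), $Q$ and $\Psi'=(1+\epsilon)(\Psi+\epsilon I)$ are feasible for $S'$ and $\alpha'=(1+\epsilon)(\alpha+m\epsilon)$. Since $\Psi'\succeq\Psi$ and $\Psi'\succeq\epsilon I$,
$$|S'|\,|\Psi'^{-1/2}S'|\le|S|\,|\Psi^{-1/2}S|+C\sqrt\epsilon.$$
Thus $\mathfrak c(S',\alpha')^{1/2}\le\mathfrak c(S,\alpha)^{1/2}+C\sqrt\epsilon$, and the same holds with $S$ and $S'$ exchanged. The function $\mathfrak c(S,\cdot)$ is finite, nonincreasing and convex on $(\|S\|_2^2,\infty)$, hence continuous. Joint continuity follows. ∎

## F. End to End Complexity Proof: Upper Bound

We prove Theorem 5.1(a). Let $\mathcal K$ be the compact set over which its infimum is taken. Until the last step, $N$ is fixed. All stochastic orders are uniform in $R\in\mathcal K$.

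**Step 1: the pilot estimate.** For $t\le T_1$,
$$\zeta=V^0A_Rn+B_Re,\qquad A^0\zeta=A_Rn-Re.$$
So $[R^1]_k$ is unbiased for $k\le\ell$, and its variance is $\mathcal O(1/T_1)$ by Lemma B.3. Consequently $\mathbb E\|R^1-R\|_{\mathcal W}\le C\ell^3T^{-1/3}$. Also, each $\zeta_t$ is Gaussian with bounded variance. With probability tending to one,
$$\|R^1-R\|_{\mathcal W}\le T^{-0.3},\qquad\max_{t\le T_1}|\zeta_t|\le\log T. \tag{16}$$

By Lemma B.2, we may assume that the $\varepsilon_t$ with $t>T_1$ are independent standard Gaussians, independent of the first $T_1$ steps. This changes probabilities by $o(1)$. We condition on those steps and assume (16). From now on, objects without a subscript are evaluated at $R^1$.

**Step 2: the design.** Fix $R\in\mathcal K$ and a nearly optimal feasible pair $(Q,\Psi)$ in (9). Approximate the positive square root of $\Psi-(S_R+Q)(S_R+Q)^*$ uniformly by a trigonometric polynomial, and delay it to make it causal. This gives an FIR pair $(Q,H)$ with $HH^*\succ0$ that meets the budget strictly and has objective below $\mathfrak c(R)+\eta/4$.

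These strict inequalities persist near $R$, and $\mathfrak c$ is continuous. Cover $\mathcal K$ by finitely many such neighborhoods. It follows that, for every sufficiently large $N$ and then all large $T$, the design step is feasible and its solution satisfies
$$f_S(\Psi)\le\mathfrak c(R)+\eta/2. \tag{17}$$

**Step 3: the experiment.** Put $U=\begin{bmatrix}E_R\\W-QE\end{bmatrix}$. By Proposition 2.2 and (16), $U^{-1}=[V+FQ\ \ F]+\mathcal O(T^{-0.3})$ in $\mathcal W_{\ge0}$. For $t>T_1$ we have $(U\zeta)_t=(\varepsilon_t,(He')_t)$.

Let $\varepsilon^s$ extend $(\varepsilon_t)_{t>T_1}$ to a two-sided white sequence by an independent past, and put $\zeta^s=U^{-1}(\varepsilon^s,He')$. The spectral density $\Phi$ of this stationary process satisfies
$$I/C\preceq\Phi\preceq CI,\qquad F^*\Phi F=\Psi+\mathcal O(T^{-0.3}),\qquad\operatorname{tr}\Phi=p+\operatorname{tr}\Psi+\mathcal O(T^{-0.3}). \tag{18}$$

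The signal $U(\zeta-\zeta^s)$ vanishes after $T_1$, and it has root mean square at most $C\log T$ at earlier times. Hence, for $X\in\mathcal W_{\ge0}$ and $t>T_1$, the root mean square of $(X(\zeta-\zeta^s))_t$ is at most $C\|X\|_{\mathcal W}(t-T_1)^{-2}\log T$. Replacing $\zeta$ by $\zeta^s$ therefore changes the sums below by at most a power of $\log T$, in probability.

By (16), (18) and Lemma B.3, the total cost of the experiment is at most $(\bar J-1/N+o_P(1))T$. So the budget is met with probability tending to one.

**Step 4: least squares.** Let $T_2=T-T_1$, and let $\mathsf X_t^s$ be the regressors formed from $\zeta^s$. The matrix $\mathsf J=\mathbb E\,\mathsf X_t^{s\top}\mathsf X_t^s$ represents the form $\int\operatorname{tr}((\mathcal D\Delta)\Phi(\mathcal D\Delta)^*)$. Lemma D.1 gives $\|\bar\Delta\|_2\le\|\mathcal D\Delta\|_2\le C\|\Delta\|_2$, so $I/C\preceq\mathsf J\preceq CI$.

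Lemma D.1 also shows that $\mathcal D$ maps the coordinate vectors to filters of bounded $\mathcal H_\infty$ norm. Thus Lemma B.3 gives $\|\mathsf G/T_2-\mathsf J\|=\mathcal O_P(\ell/\sqrt T)$, and it applies to the vector
$$s=T_2^{-1/2}\sum\mathsf X_t^{s\top}\varepsilon_t.$$
Since $\mathcal D\Delta$ is strictly causal, the summands are martingale differences. Hence $s$ is centered with covariance $\mathsf J$.

Apply Taylor's formula and Lemma D.1 with $\Delta=\Pi_\ell R-R^1$. The tail of $R$ after lag $\ell$ is smaller than every power of $1/T$, so
$$E+\mathcal D\Delta=(I+[g]_0)E_R+\mathcal O(T^{-0.6})\ \text{ in }\mathcal W,\qquad|[g]_0|\le CT^{-0.3}.$$
Applied to $\zeta$, this reads $(E\zeta)_t+\mathsf X_t\Delta=\varepsilon_t+[g]_0\varepsilon_t+\mathrm{rem}_t$.

The remainder changes the estimate by at most $\|\mathsf G^{-1}\|^{1/2}(\sum|\mathrm{rem}_t|^2)^{1/2}=\mathcal O_P(T^{-0.6})$. The term $[g]_0\varepsilon_t$ gives a martingale and changes it by $\mathcal O_P(T^{-0.8}\sqrt\ell)$. Therefore
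$$R^2=\Pi_\ell R+\xi+\mathcal O_P(T^{-0.6}),\qquad\xi=-T_2^{-1/2}\mathsf J^{-1}s,\qquad\operatorname{Cov}\xi=\Sigma\overset{def}{=}\mathsf J^{-1}/T_2. \tag{19}$$

**Step 5: the variance.** At each frequency, let $\mathsf a$ and $\mathsf b$ be the matrices of the Hermitian forms $\operatorname{tr}(\bar\Delta\Psi\bar\Delta^*)$ and $|S\bar\Delta S|^2+N^{-2}|\Delta|^2$ on $\mathbb C^{p\times m}$.

By Lemma D.1, the maps $\Delta\mapsto\mathcal D\Delta-\bar\Delta F^*$ and $\Delta\mapsto\mathcal L\Delta-S\bar\Delta S$ have trace norm at most $C\sum k^{-2}$. Together with (18), this gives
$$\|\mathsf J-\mathsf T_\ell(\mathsf a)\|_*+\|\mathsf M-\mathsf T_\ell(\mathsf b)\|_*\le C.$$

The functions $\mathsf a,\mathsf a^{-1},\mathsf b$ have bounded first derivatives, so $\sum_h|h|\,|[X]_h|^2\le C$ for each of them. The matrix $I-\mathsf T_\ell(\mathsf a)\mathsf T_\ell(\mathsf a^{-1})$ is a product of two off-diagonal blocks of doubly infinite Toeplitz matrices. The squared Frobenius norms of these blocks are bounded by the sums just mentioned, so the product has bounded trace norm. It follows that $\|\mathsf J^{-1}-\mathsf T_\ell(\mathsf a^{-1})\|_*\le C$. Hence, for $j\le\ell$,
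$$\operatorname{tr}(\Pi_j\mathsf M\Pi_j\mathsf J^{-1})=\operatorname{tr}\big(\mathsf T_j(\mathsf b)\mathsf T_j(\mathsf a^{-1})\big)+\mathcal O(1)=j\int\operatorname{tr}(\mathsf b\mathsf a^{-1})+\mathcal O(1).$$

The last trace is unchanged by the substitution $\Delta\mapsto\bar\Delta$. In the new variable, and without the regularization, $\mathsf b\mathsf a^{-1}$ is the map $X\mapsto S^*S\,X\,\Psi^{-1}SS^*$. Its trace is $|S|^2\operatorname{tr}(S^*\Psi^{-1}S)$. Since $\Psi\succeq I/N$, the regularization adds at most $C_0/N$, with $C_0$ independent of $N$. Thus
$$\operatorname{tr}(\Pi_j\mathsf M\Pi_j\Sigma)\le\frac{j\,(f_S(\Psi)+C_0/N)+C}{T_2}. \tag{20}$$

**Step 6: the choice of length.** Define
$$L_j=\|\Pi_jR^2-\Pi_\ell R\|_{\mathsf M}^2,\qquad b_j=\|(\Pi_\ell-\Pi_j)R\|_{\mathsf M},\qquad r_j=b_j^2+\operatorname{tr}(\Pi_j\mathsf M\Pi_j\Sigma).$$
The regularization ensures that $r_j\ge b_j^2+j/(CT)$.

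Replace $R^2$ by $\Pi_\ell R+\xi$ and $\mathsf G^{-1}$ by $\Sigma$. By (19), this changes $L_j$ and $\operatorname{crit}(j)$ by
$$\mathcal O_P\big(T^{-0.6}(b_j+\sqrt{\ell/T})+\ell^2T^{-3/2}\big)=o_P(r_j),$$
uniformly in $j$.

After the replacement, both $L_j$ and $\operatorname{crit}(j)-\|\xi\|_{\mathsf M}^2$ have mean $r_j$. Each is the sum of a constant, a linear form in $\xi$ of norm at most $Cb_j$, and a quadratic form in $\xi$ of bounded norm and rank at most $Cj$. By Lemma B.3, their variances are at most
$$C(b_j^2/T+j/T^2)\le Cr_j^2/j.$$
The sum of $1/j$ over the geometric grid tends to zero. By Chebyshev's inequality and a union bound, both quantities equal $(1+o_P(1))r_j$ simultaneously on the grid. Hence $L_{\hat\jmath}\le(1+o_P(1))\min_jr_j$.

The first grid point $j\ge d_T$ satisfies $j\le(1+1/N)d_T+1$ and $b_j^2\le C\rho^{2d_T}=C/T$. By (17) and (20),
$$L_{\hat\jmath}\le(1+1/N+o_P(1))\,(\mathfrak c(R)+\eta/2+C_0/N)\,d_T/T. \tag{21}$$

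**Step 7: conclusion.** Since $\mathsf M\succeq N^{-2}I$, (21) gives $\|R^{\mathtt{md}}-R\|_{\mathcal W}=\mathcal O_P(\ell^3T^{-1/2})$. So (8) holds with probability tending to one, which proves the robustness claim.

By Lemma B.1, $\mathcal L_R$ and $\mathcal L_{R^1}$ differ by $\mathcal O(T^{-0.3})$ as operators on $\mathcal W$. Theorem 4.1 then bounds the square root of the gap by $L_{\hat\jmath}^{1/2}+o_P(T^{-1/2})$. In view of (21), the assertion holds for every sufficiently large fixed $N$.

To obtain a single scheme, enumerate the rational tuples $(\beta,\rho,\mu,\eta)$. For each $N$, consider those among the first $N$ tuples for which $N$ is sufficiently large. Choose increasing times $t_N$ after which their failure probabilities are all at most $1/N$, and use $N_T=N$ for $t_N\le T<t_{N+1}$. This proves the assertion for rational tuples. The general case follows by slightly increasing $\beta,\rho$ and decreasing $\mu,\eta$. ∎

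## G. End to End Complexity Proof: Lower Bound

We prove Theorem 5.1(b). The truncations of $R^\circ$ converge to it within the class, and $\mathfrak c$ is continuous. We may therefore assume that $R^\circ$ is FIR. Objects without a subscript are now evaluated at $R^\circ$.

Write $\mathfrak c=\mathfrak c(R^\circ)$. We may assume that $\eta\le\mathfrak c$, since otherwise the success event is empty. By Proposition 4.3, we can fix $\tau>0$ such that
$$\mathfrak c(S,\alpha_\tau)\ge\mathfrak c-\eta/4,\qquad\alpha_\tau=(1+\tau)\big(\bar J-p+(m+1)\tau\big). \tag{22}$$
All estimates below are uniform over learning schemes.

**Step 1: a prior.** Put $d=\lfloor d_T\rfloor$, $k=\lceil d^{2/3}\rceil$ and $q=d-5k$. Let
$$\Theta=\sum_{j=2k+1}^{2k+q}\Theta_jz^{-j},$$
where the entries of the $p\times m$ matrices $\Theta_j$ are independent $\mathcal N(0,1/(\tau T))$. A superscript $\flat$ denotes truncation after lag $k$. It changes $\Gamma$, $\Lambda$ and $F$ by $\mathcal O(k^{-2})$ in $\|\cdot\|_1$. Set
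$$R=R^\circ+\Delta,\qquad\Delta=\Gamma^\flat\Theta\Lambda^\flat.$$

Call $\Theta$ *typical* if $\|\Theta\|_1\le d^{7/6}T^{-1/2}$. By Markov's inequality, this has probability tending to one. The lags of $\Delta$ lie in $(2k,d-k]$, where the envelope $\beta\rho^j$ is at least $\beta\rho^{-k}T^{-1/2}$. Hence, for large $T$ and typical $\Theta$, the parameter $R$ is FIR and belongs to $\mathcal U$.

For typical $\Theta$, each of $\|\bar\Delta-\Theta\|_1$, $\langle\Delta\rangle$ and $\|\Theta(F-F^\flat)^*\|_1$ is at most $Ck^{-2}\|\Theta\|_1=o(T^{-1/2})$. Also $\|\Delta\|_{\mathcal W}^2=o(T^{-1/2})$. Taylor's formula, Lemma D.1 and (14) give
$$\|E_R-E-\Theta F^{\flat*}\|_\infty=o(T^{-1/2}),\qquad\|\sigma(K_R)-S-S\Theta S\|_2=o(T^{-1/2}). \tag{23}$$

**Step 2: a good controller estimates $S\Theta S$.** Let $\kappa=1+\max|S|$. For large $T$ and typical $\Theta$, both $|S_R|$ and $|\sigma(K_R)|$ are at most $\kappa$ at every frequency. Let $\chi(K)$ be the pointwise projection of $\sigma(K)$ onto the Frobenius ball of radius $\kappa$, with value zero where $\sigma(K)$ is undefined. The map $\chi$ does not depend on $\Theta$.

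Suppose that $K$ stabilizes $G_R$. At each frequency, $\sigma(K)$ is the image of $\sigma_R(K)$ under the map
$$X\mapsto(F^*E_R^*+F^*F_RX)(EE_R^*+EF_RX)^{-1}.$$
This map sends $S_R$ to $\sigma(K_R)$. Its coefficients tend uniformly to those of the identity map, so it is $(1+o(1))$-Lipschitz on the ball of radius $3\kappa$. Therefore
$$|\chi(K)-\sigma(K_R)|\le(1+o(1))\,|\sigma_R(K)-S_R|$$
wherever $|\sigma_R(K)|\le3\kappa$. Elsewhere the left side is at most $2\kappa\le|\sigma_R(K)-S_R|$, so the inequality holds there too.

Now square, integrate, and use (6) and (23). For large $T$ and typical $\Theta$, the event $\mathcal E_T(\mathfrak c-\eta)$ is contained in
$$\mathcal A=\Big\{\sum_{t\le T}|\zeta_t|^2\le\bar JT,\quad L\le(\mathfrak c-\eta/2)\frac qT\Big\},\qquad L\overset{def}{=}\|\chi(K)-S-S\Theta S\|_2^2.$$

**Step 3: reduction to a linear model.** Consider data generated by
$$((E+\Theta F^{\flat*})\zeta)_t=\varepsilon_t\quad(1\le t\le T),\qquad\varepsilon\sim\mathcal N(0,\mathsf C_{R^\circ,k}). \tag{24}$$
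This model is causal, since $\Theta F^{\flat*}$ has only lags greater than $k$. We claim that passing to (24) changes the probability of $\mathcal A$ by $o(1)$, uniformly over typical $\Theta$.

By Lemma B.2, we may first give $\varepsilon$ the covariance $\mathsf C_{R^\circ,k}$ in the true model. Multiply both models by the inverse of the lower Cholesky factor of this covariance. They become $\mathsf A\zeta=\xi$ and $\mathsf A'\zeta=\xi$, with $\xi$ standard white. The matrices $\mathsf A,\mathsf A'$ are bounded and block lower triangular, and $\epsilon=\|\mathsf A-\mathsf A'\|=o(T^{-1/2})$ by (23).

Row $t$ of the first model reads $a_ty_t+h_t=\xi_t$. Here $a_t^{\pm1}$ is bounded, and $h$ is the strictly lower part of $\mathsf A$ applied to $\zeta$. The same holds with primes for the second model. The divergence between the two conditional Gaussian laws of $y_t$ is at most
$$C\big(\epsilon^2(1+|h_t|^2)+|h_t-h_t'|^2\big).$$

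Stop the experiment at the first time the budget is exceeded. Up to and including that time, $h$ and $h'$ depend only on earlier samples, whose total energy is at most $\bar JT$. The strictly lower part of a block lower triangular matrix has at most twice its norm. By the chain rule, the divergence between the stopped experiments is at most $C\epsilon^2T=o(1)$. The event $\mathcal A$ is determined by the stopped experiment, so Pinsker's inequality proves the claim.

It now suffices to show that $\mathbb P(\mathcal A)\to0$ under (24) with the Gaussian prior. Indeed, some typical $\Theta$ then has success probability $o(1)$ in the true model.

**Step 4: the posterior.** Extend $\zeta$ by zero outside $[1,T]$, and put $x=F^{\flat*}\zeta$. Let $\phi_t$ stack the vectors $x_{t-j}$ for $2k<j\le2k+q$. Then (24) is the regression
$$(E\zeta)_t=\varepsilon_t-\sum_j\Theta_jx_{t-j}.$$
The regressors depend only on the past and vanish for $t\le k$, and the noise is white after time $k$. Given the data and the private randomness, the $p$ rows of $\Theta$ are therefore independent Gaussian vectors, with common precision
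$$\tau TI+\sum_{t=1}^T\phi_t\phi_t^\top\ \preceq\ \mathsf P\overset{def}{=}\tau TI+\sum_{t\in\mathbb Z}\phi_t\phi_t^\top.$$

Let $\mathsf e(\omega)$ stack the matrices $e^{-\mathrm ij\omega}I_m$ over the same range of $j$, and define
$$\hat x_t=\mathsf e^*\phi_t=\sum_je^{\mathrm ij\omega}x_{t-j},\qquad\hat\Psi=\frac1{qT}\sum_{t\in\mathbb Z}\hat x_t\hat x_t^*.$$
Since $\mathsf e^*\mathsf e=qI$, the matrix Cauchy–Schwarz inequality gives
$$\mathsf e^*\mathsf P^{-1}\mathsf e\succeq q^2(\mathsf e^*\mathsf P\mathsf e)^{-1}=\frac qT(\hat\Psi+\tau I)^{-1}.$$
This is the familiar comparison between the spectral estimate of Capon (1969) and the smoothed periodogram.

Let $\tilde\Theta$ be $\Theta$ minus its posterior mean. Under the posterior its rows are centered, independent and identically distributed. Hence $\mathbb E|S\tilde\Theta S|^2=|S|^2\,\mathbb E|\tilde\theta S|^2$ at each frequency, where $\tilde\theta$ is one row. Since $\chi(K)$ is fixed by the conditioning, the posterior mean $\bar L$ of $L$ satisfies
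$$\bar L\ge\frac qT\,f_S(\hat\Psi+\tau I). \tag{25}$$

**Step 5: every experiment yields a feasible design.** The estimates in this step are on the event that the budget is met. Let $\tilde\varepsilon$ equal $\varepsilon$ on $(k,T]$ and zero elsewhere. By (24),
$$E\zeta=\tilde\varepsilon+v'+v''.$$
Here $v'$ is supported on $[1,T]$ and has $\ell^2$ norm $\mathcal O_P(d^{7/6})$, while $v''$ is supported after $T$ and has $\ell^2$ norm $\mathcal O(\sqrt T)$. By unitarity of $[E^*\ \ F]$,
$$\int\operatorname{tr}\hat\Psi=\frac1T\sum_t|x_t|^2=\frac1T\sum_t\big(|\zeta_t|^2-|(E\zeta)_t|^2\big)+o(1)\le\bar J-p+o_P(1). \tag{26}$$

Form $\hat\varepsilon_t$ from $\tilde\varepsilon$ in the same way as $\hat x_t$ from $x$, and put
$$\Xi=\frac1{qT}\sum_t\hat\varepsilon_t\hat\varepsilon_t^*,\qquad
\Upsilon=\frac1{qT}\sum_t\hat x_t\hat\varepsilon_t^*=\sum_{|h|<q}\Big(1-\frac{|h|}q\Big)c_he^{-\mathrm ih\omega},$$
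where $c_h=T^{-1}\sum_tx_{t+h}\tilde\varepsilon_t^\top$. Every sample autocovariance of $\tilde\varepsilon$ differs from that of white noise by $\mathcal O(T^{-1/2})$ in mean absolute value. Hence $\|\Xi-I\|_\infty=o_P(1)$.

We claim that $\sum_{-q<h<0}|c_h-[S]_h|=o_P(1)$. Since $F^*=W+SE$,
$$x=S\tilde\varepsilon+W\zeta+Sv'+Sv''+(F^\flat-F)^*\zeta.$$
The five terms contribute to this sum as follows.

1. The term $S\tilde\varepsilon$ gives $[S]_h$, with total error $\mathcal O_P(q/\sqrt T)$.
2. For $h<0$, the sum $\sum_t(W\zeta)_{t+h}\tilde\varepsilon_t^\top$ is a martingale, because $W$ is causal. Stopped when the budget is first exceeded, it has second moment at most $CT$. The total is $\mathcal O_P(q/\sqrt T)$.
3. By Cauchy–Schwarz, $Sv'$ contributes $\mathcal O_P(qd^{7/6}/\sqrt T)$.
4. For $t\le T$ and $h<0$, we have $|(Sv'')_{t+h}|\le C\sqrt T\,(T-t+1)^{-2}$. This contributes $\mathcal O_P(q/\sqrt T)$.
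5. By Cauchy–Schwarz, the last term contributes $\mathcal O_P(q/k^2)$.

Each contribution is $o_P(1)$, which proves the claim. Also, $\sum_h\min(1,|h|/q)\,|[S]_h|=\mathcal O(1/q)$. With the FIR matrix $Q=P_{\ge0}\Upsilon$, we obtain
$$\|\Upsilon-(S+Q)\|_\infty=o_P(1).$$

The matrix $\begin{bmatrix}\hat\Psi&\Upsilon\\\Upsilon^*&\Xi\end{bmatrix}$ is positive semidefinite, so $\Upsilon\Upsilon^*\preceq\|\Xi\|_\infty\hat\Psi$. By (15) and (26), outside an event of probability $o(1)$, the function $\Psi=(1+\tau)(\hat\Psi+\tau I)$ satisfies
$$\Psi\succ(S+Q)(S+Q)^*,\qquad\int\operatorname{tr}\Psi<\alpha_\tau.$$
It is thus feasible in (9). Since $f_S(\hat\Psi+\tau I)\ge f_S(\Psi)$, (22) and (25) give
$$\bar L\ge(\mathfrak c-\eta/4)\,q/T. \tag{27}$$

**Step 6: concentration.** Under the posterior, $L$ is the squared norm of a Gaussian vector whose covariance has norm at most $\lambda=\|S\|_\infty^4/(\tau T)$. Its variance is therefore at most $4\lambda\bar L$.

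When (27) holds, the event $\mathcal A$ requires $L\le(1-\eta/(4\mathfrak c))\bar L$. By Chebyshev's inequality, this has posterior probability at most $C\lambda/\bar L\le C/q$. Hence $\mathbb P(\mathcal A)\to0$. ∎

**Proof of Corollary 5.2.** By (10) and $J^\star<\bar J$,
$$\mathfrak c(R)/J^\star(R)\le\min(m,p)\,(1-p/\bar J).$$
Part (i) follows from Theorem 5.1(a) with $\eta$ small.

For (ii), the class contains a nonzero plant, so $\mathfrak c_{\max}>0$ by Proposition 2.2 and (10). Fix $\eta\in(0,\mathfrak c_{\max})$. By Theorem 5.1, for all $T$ beyond a threshold that does not depend on $\epsilon$, accuracy $\epsilon$ is attainable if $\epsilon\ge(\mathfrak c_{\max}+\eta)d_T/T$ and unattainable if $\epsilon\le(\mathfrak c_{\max}-\eta)d_T/T$. Solving for $T$ and letting $\eta\to0$ gives the formula. ∎
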